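# Sharp Convergence Exponents for Linearly Coupled Resource Allocation with Selfish Agents and Strongly Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with smooth, strongly convex costs exchange two or more resources along the edges of a connected network, and no trade may raise anybody's cost. Yu and Wang stated that their randomized coordinate descent (RCD) method converges linearly in this setting. We show that a linear worst-case rate is possible if and only if the network is complete. On every other connected network, with the network and the condition number fixed, the worst-case weak Pareto gap after $n$ trades has exact order $n^{-2}$ for RCD and $n^{-4}$ for the best selfish method. The $n^{-4}$ lower bound holds even if all costs are known in advance. It is attained by a centrally coordinated method that computes exact indifference trades. We also give one fixed three-agent instance on which the gap of RCD has order $n^{-2}$ almost surely.

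## 1. Introduction and Motivation

When bandwidth quotas are reallocated while a service is running, users may refuse any change that makes them worse off. Yu and Wang [1] modeled this as a multiobjective problem with a linear coupling constraint. In their RCD method, two neighboring agents are drawn at random and take a common descent step of the Fliege–Svaiter type [2]. For strongly convex costs, Theorem 3 of [1] states a linear rate on every connected network.

Two known results make that rate plausible:

(i) Without selfishness, pairwise coordinate descent converges linearly on every connected network [3].

(ii) Without a network, multiobjective descent converges linearly when each objective is strongly convex in the whole variable [4, 5].

However, the two restrictions interact. Resources that pass between nonadjacent agents must be held by intermediaries on the way. An intermediary that is close to its ideal bundle can carry very little without a loss, and each gain brings it closer to that bundle.

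This paper determines how much speed is lost. We measure progress by the merit function $u$ of Tanabe, Fukuda, and Yamashita [5], the largest improvement still available to all agents at once. We also consider the larger gap $v^\dagger$ of [1]. For at least two resources, a fixed connected network, and a fixed condition number, the worst-case rates are as follows.

| Network | Method | Gap $u$ | Gap $v^\dagger$ |
|---|---|---|---|
| Complete | RCD, in expectation | linear | linear |
| Incomplete | RCD, in expectation | $\Theta(n^{-2})$ | no uniform decay |
| Incomplete | best selfish method | $\Theta(n^{-4})$ | no uniform decay |

Thus one missing edge destroys the linear rate, and no choice of sampling probabilities improves the exponent of RCD. Changing the trades can double the exponent, but no more. A three-agent example also shows that Theorems 2–4 of [1] are false as stated.

Economists have long known that bilateral trade can stall short of Pareto optimality [6, 7]. Axtell [8] discussed geometric convergence of exchange processes. Cassese and Pin [9] studied convergence on networks for increasing utilities; their trading direction is the one that appears in Section 5. The closest negative result in optimization is due to Santa Cruz Calderón et al. [10], who showed that monotone multiobjective methods restricted to a partition of the variables can be stuck at nonstationary points. In our setting $u$ does converge to zero, and the question is how fast. To our knowledge, neither exponent above was known. Unlike the oracle bounds of distributed optimization [11], our lower bounds hide no information from the method.

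Our fast method borrows two ideas. Moving to the opposite side of a level set is overrelaxation [12, 13], and moving in one direction only is familiar from event-chain Monte Carlo [14]. The new ingredient is a recursion that handles nonquadratic costs and gradient norms of arbitrarily different sizes.

Section 2 states the model, and Section 3 presents the two methods. Section 4 proves the lower and upper bounds. Section 5 gives the fixed instance, and Section 6 concludes. The lower bounds do not use Sections 3.2 and 3.3. Vectors are bold and all norms are Euclidean.

## 2. Problem Formulation

There are $M$ agents and $k$ resources. Agent $m$ holds $\mathbf x_m\in\mathbb R^k$ and has cost $f_m(\mathbf x_m)$. The feasible set is
$$\mathscr C=\Big\{\mathbf X=(\mathbf x_1,\dots,\mathbf x_M):\ \sum_m\mathbf x_m=0\Big\}.$$
For $\mathbf X,\mathbf Y\in\mathscr C$, write $\mathbf Y\preceq\mathbf X$ if $f_m(\mathbf y_m)\le f_m(\mathbf x_m)$ for all $m$. The following assumptions hold throughout.

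*Assumption 1.* Each $f_m$ is $\sigma$-strongly convex on $\mathbb R^k$ and has an $L$-Lipschitz gradient. We put $\kappa=L/\sigma$.

*Assumption 2.* The agents are the nodes of a connected network of diameter $D$.

A *trade* on an edge $\{i,j\}$ replaces $(\mathbf x_i,\mathbf x_j)$ by $(\mathbf x_i+\mathbf d,\mathbf x_j-\mathbf d)$. It is *selfish* if neither cost increases. A *selfish method* is any rule that generates $\mathbf X^0,\mathbf X^1,\dots$ by one selfish trade per iteration.

The two gaps are
$$u(\mathbf X)=\max_{\mathbf Y\preceq\mathbf X}\min_m\big[f_m(\mathbf x_m)-f_m(\mathbf y_m)\big],\qquad v^\dagger(\mathbf X)=\max_{\mathbf Y\preceq\mathbf X}\sum_m\big[f_m(\mathbf x_m)-f_m(\mathbf y_m)\big].$$
They vanish exactly at the weakly Pareto optimal and the Pareto optimal points, respectively. Neither increases under selfish trades. Since $v^\dagger\ge Mu$, a lower bound on $u$ is also one on $v^\dagger$.

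The initial scale is
$$\Delta=\max_m\big[f_m(\mathbf x_m^0)-\min f_m\big].$$
A *worst-case rate* refers to the supremum of the gap divided by $\Delta$, over all starting points and all costs satisfying Assumption 1.

## 3. Selfish Block Coordinate Descent Methods

### 3.1. The RCD Algorithm

Let $\mathbf g_m=\nabla f_m(\mathbf x_m)$. The *RCD step* of [1] on $\{i,j\}$ is the trade
$$\mathbf d=-\mathbf q/L,\qquad \mathbf q=\lambda\mathbf g_i-(1-\lambda)\mathbf g_j,\tag{1}$$
where $\lambda\in[0,1]$ minimizes $\|\mathbf q\|$. The RCD algorithm draws the edges independently, with fixed probabilities $p_{ij}>0$.

Put $r_m=\|\mathbf g_m\|$ and, when $r_m>0$, $\boldsymbol\nu_m=\mathbf g_m/r_m$. Define
$$V_{ij}=\min\{r_i,r_j\}\,\|\boldsymbol\nu_i-\boldsymbol\nu_j\|^2,\qquad V=\max_{i,j}V_{ij}.$$
Here $V_{ij}=0$ if $r_ir_j=0$, and the maximum is over all pairs, adjacent or not. We also use
$$R_m(\mathbf x)=\sqrt{2L\,(f_m(\mathbf x)-\min f_m)},\qquad B(\mathbf X)=\max_{\mathbf Y\preceq\mathbf X}\sum_m\big[R_m(\mathbf x_m)-R_m(\mathbf y_m)\big],$$
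and abbreviate $R_m=R_m(\mathbf x_m)$. Along any selfish method, Assumption 1 gives
$$r_m\le R_m\le\sqrt\kappa\,r_m,\qquad R_m\le\bar R:=\sqrt{2L\Delta}.\tag{2}$$

**Lemma 1.** *For every $\mathbf X\in\mathscr C$ and every $m$,*
$$2Lu\le R_m^2,\qquad Lu\le R_mB,\qquad Lv^\dagger\le B\max_jR_j,\qquad B\le\kappa MV.$$
*Moreover, a selfish trade lowers $B$ by at least as much as it lowers $\sum_mR_m$.*

*Proof.* For $\mathbf Y\preceq\mathbf X$, put $a_m=f_m(\mathbf x_m)-f_m(\mathbf y_m)$ and $b_m=R_m(\mathbf x_m)-R_m(\mathbf y_m)$. Then $2La_m\le R_m^2$ and
$$R_mb_m\le2La_m\le2R_mb_m.$$
This gives the first three inequalities.

For the fourth, agents with $r_m=0$ have $\mathbf y_m=\mathbf x_m$ and can be discarded. Let $j$ have the largest gradient norm. Strong convexity and $\sum_m(\mathbf x_m-\mathbf y_m)=0$ give
$$\sum_m\frac{a_m}{r_m}\le\sum_m\Big[(\boldsymbol\nu_m-\boldsymbol\nu_j)^T(\mathbf x_m-\mathbf y_m)-\frac{\sigma}{2r_m}\|\mathbf x_m-\mathbf y_m\|^2\Big]\le\sum_m\frac{V_{mj}}{2\sigma}.$$
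Since $b_m\le2La_m/r_m$, we obtain $B\le\kappa MV$. The last assertion follows from the transitivity of $\preceq$. □

**Lemma 2.** *An RCD step on $\{i,j\}$ is selfish. If $r_i\le r_j$, it lowers both $R_i$ and $B$ by at least $V_{ij}/(8\sqrt\kappa)$.*

*Proof.* The vector $\mathbf q$ has least norm on the segment $[\mathbf g_i,-\mathbf g_j]$. Hence $\mathbf g_i^T\mathbf q\ge\|\mathbf q\|^2$ and $-\mathbf g_j^T\mathbf q\ge\|\mathbf q\|^2$. By smoothness, both costs fall by at least $\|\mathbf q\|^2/(2L)$.

Suppose $V_{ij}>0$. The component of $\mathbf q$ along $\boldsymbol\nu_i-\boldsymbol\nu_j$ has length $\frac12(\lambda r_i+(1-\lambda)r_j)\|\boldsymbol\nu_i-\boldsymbol\nu_j\|$, so $\|\mathbf q\|^2\ge r_iV_{ij}/4$. Thus $R_i$ falls by at least $\|\mathbf q\|^2/(2R_i)\ge V_{ij}/(8\sqrt\kappa)$. Lemma 1 gives the same for $B$. □

### 3.2. Reflections on a Chain

The faster method postpones all gains. It moves agents along their indifference curves until one edge offers a large gain, and then takes an RCD step there. We first describe these moves in a scalar model.

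Consider indices $0,\dots,\ell$ with $\ell\le D$, states $z_m\in\mathbb R$, sizes $s_m>0$, a constant $K\ge1$, and differentiable functions $\varphi_m$ with
$$\frac1{s_m}\le\frac{\varphi_m'(z')-\varphi_m'(z)}{z'-z}\le\frac K{s_m}\qquad(z\ne z').\tag{3}$$
Call $\pi_m=\varphi_m'(z_m)$ the *price* at $m$. A pair $i<j$ with $\pi_i>\pi_j$ has *size* $s=\min\{s_i,s_j\}$ and *price gap* $\theta=\pi_i-\pi_j$. Its *energy* and *weight* are
$$E=s\theta^2,\qquad \omega=s^{1/4}\theta^{-1/2}=s\theta E^{-3/4}=s^{1/2}E^{-1/4}.$$

If $j=i+1$, a *reflection* replaces $(z_i,z_j)$ by $(z_i-d,z_j+d)$, where $d>0$ is the unique amount that preserves $\varphi_i+\varphi_j$. As a function of $d$, this sum has derivative $-\theta$ at zero, and the slopes of its derivative lie in $[1/s,2K/s]$. Therefore
$$s\theta/K\le d\le2s\theta.\tag{4}$$
The *volume* of a sequence of reflections is the sum of their amounts $d$.

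A pair $i<j$ with $\pi_i>\pi_j$ is a *valley* if $s_m\le\min\{s_i,s_j\}$ whenever $i<m<j$. Every pair of size $s$ and price gap $\theta$ contains a valley of size at least $s$ and price gap at least $\theta/D$. To find it, mark the indices $m\in[i,j]$ with $s_m\ge s$ and take the two consecutive marked indices with the largest price gap. We call this the valley *extracted* from the pair.

> **Algorithm 1: Push$(i,j)$, for a valley $(i,j)$.**
>
> Record its size $s$ and its current price gap $\theta$. If $j=i+1$, reflect once and return.
>
> Otherwise, let $\Phi$ be the volume moved since this call began. While $\Phi<s\theta/(4K)$:
>
> 1. For $i<m<j$, put $\theta_m=\max\{\pi_i-\pi_m,\ \pi_m-\pi_j\}$. Choose $m$ maximizing $s_m\theta_m^2$.
> 2. Take whichever of $(i,m)$ and $(m,j)$ has price gap $\theta_m$.
> 3. Run Push on the valley extracted from that pair.

**Lemma 3.** *Let $\Lambda=30KD^3$. Suppose Push is called on a valley $(i,j)$ with parameters $s,\theta,E,\omega$. It terminates with volume at least $s\theta/(4K)$. Let $\omega_\tau$ and $E_\tau$ be the weight and energy of the reflecting pair just before the $\tau$-th reflection. Then*
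$$\sum_\tau\omega_\tau\le\Lambda^{j-i-1}\omega,\qquad \max_\tau E_\tau\ge\Lambda^{-2D}E.\tag{5}$$

*Proof.* We prove everything except the last inequality by induction on $j-i$. The case $j=i+1$ follows from (4).

Let $j>i+1$ and consider the start of one pass through the loop. Each of $z_i,z_j$ has moved by at most $\Phi$, so
$$\pi_i-\pi_j\ge\theta-2K\Phi/s\ge\theta/2.$$
Hence each $\theta_m$ is at least $\theta/4$, and at least $|\pi_m-\pi_i|$ and $|\pi_m-\pi_j|$.

Let $\zeta_m$ be the change in $z_m$ since the call began. Reflections preserve $\sum_m\varphi_m$, so strong convexity at the current states gives
$$0\le\sum_{m=i}^j\Big(\pi_m\zeta_m-\frac{\zeta_m^2}{2s_m}\Big).$$
For $i\le e<j$, let $F_e$ be the volume moved from $e$ to $e+1$. Then $\sum_{m\le e}\zeta_m=-F_e$ and $\sum_{m>e}\zeta_m=F_e$. Consequently,
$$\sum_m\pi_m\zeta_m=\sum_{m\le e}(\pi_m-\pi_i)\zeta_m+\sum_{m>e}(\pi_m-\pi_j)\zeta_m-(\pi_i-\pi_j)F_e.$$
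The last two displays yield
$$\frac\theta2F_e\le\sum_{i<m<j}\Big(\theta_m|\zeta_m|-\frac{\zeta_m^2}{2s_m}\Big)\le\frac12\sum_{i<m<j}s_m\theta_m^2.$$
Summing over $e$ shows that the chosen $m$ has $s_m\theta_m^2\ge\theta\Phi/D^2$.

Because $(i,j)$ is a valley, the pair in step 2 has size $s_m$, and every proper subpair of $(i,j)$ has size at most $s$. The parameters of the subcall therefore satisfy
$$s'\le s,\qquad\theta'\ge\frac{\theta}{4D},\qquad E'\ge\frac{\theta\Phi}{D^4}.\tag{6}$$
By induction, the subcall moves volume at least $\delta:=s'\theta'/(4K)$. This is at least $\theta\min_ms_m/(16KD)$, so the loop terminates, with the claimed volume.

Since $E'=4K\delta\theta'\ge\theta\delta/D$, (6) gives $E'\ge\theta(\Phi+\delta)/(2D^4)$. Thus
$$\omega'=4K\delta\,(E')^{-3/4}\le4K\Big(\frac{2D^4}{\theta}\Big)^{3/4}\int_\Phi^{\Phi+\delta}y^{-3/4}\,dy.$$
For all subcalls but the last, the intervals $(\Phi,\Phi+\delta)$ are disjoint and lie in $(0,s\theta)$. Their weights sum to at most $16\cdot2^{3/4}KD^3\omega\le27KD^3\omega$. By (6), the last subcall has weight at most $2\sqrt D\,\omega$. The total is at most $\Lambda\omega$, which completes the induction.

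Finally, (4) and the first inequality of (5) give
$$\frac{\omega E^{3/4}}{4K}=\frac{s\theta}{4K}\le2\sum_\tau\omega_\tau E_\tau^{3/4}\le2\Lambda^{D-1}\omega\max_\tau E_\tau^{3/4}.$$
Since $8K\le\Lambda$, the second inequality follows. □

### 3.3. The Reflection Algorithm

Set
$$K=8\kappa,\qquad\Lambda=30KD^3,\qquad\gamma=(5D\Lambda^D)^{-2}.$$
The algorithm works in epochs. Let $V^*$ be the value of $V$ when an epoch starts. During the epoch, an edge $\{i,j\}$ is *ripe* if its current quantities satisfy
$$V_{ij}\ge\gamma\min\{V^*,r_i,r_j\}.$$

> **Algorithm 2: One epoch of the reflection algorithm.**
>
> 1. If $V^*=0$ or some gradient vanishes, stop and keep the allocation forever. Then $u=0$ by Lemma 1.
> 2. Take a pair attaining $V^*$ and label a shortest path between its members $0,\dots,\ell$. If an edge of the path is ripe, go to step 5.
> 3. Let $\mathbf e$ and $\mathbf w$ be the unit vectors along $\boldsymbol\nu_0+\boldsymbol\nu_\ell$ and $\boldsymbol\nu_0-\boldsymbol\nu_\ell$. For each agent on the path, parametrize its indifference curve through $\mathbf x_m$ as
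> $$\mathbf y_m(z)=\mathbf x_m+z\mathbf w-\varphi_m(z)\mathbf e,\qquad\varphi_m(0)=0.$$
> Put $z_m=0$ and $s_m=2r_m/\sigma$.
> 4. Run Push on the valley extracted from $(0,\ell)$, with agent $m$ holding $\mathbf y_m(z_m)$. Interrupt it as soon as an edge of the path is ripe.
> 5. Take an RCD step on a ripe edge.

**Lemma 4.** *If the algorithm does not stop in step 1, the epoch is well defined and reaches step 5. Every reflection is a trade that leaves all costs unchanged. With $R_*=\min_mR_m$ at the start of the epoch, the number of trades in the epoch is at most*
$$\Lambda^D\bar R^{1/2}(R_*V^*)^{-1/4}.\tag{7}$$

*Proof.* Since $R_*V^*\le4\bar R^2$, the RCD step counts for at most $\sqrt2\,\bar R^{1/2}(R_*V^*)^{-1/4}$. We may therefore assume that no edge of the path is ripe initially. In this proof $r_m$ denotes the gradient norm at the start of the epoch.

*The indifference curves satisfy (3).* An unripe edge has $\|\boldsymbol\nu_i-\boldsymbol\nu_j\|<\sqrt\gamma$. Hence $\mathbf e,\mathbf w$ are well defined and orthonormal, and initially $\|\boldsymbol\nu_m-\mathbf e\|\le2D\sqrt\gamma\le1/4$ along the path. On the ball of radius $r_m/(4L)$ about $\mathbf x_m$, it follows that
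$$\tfrac12r_m\le\mathbf e^T\nabla f_m\le\tfrac32r_m,\qquad|\mathbf w^T\nabla f_m|\le\tfrac12r_m,\qquad\tfrac34r_m\le\|\nabla f_m\|\le\tfrac54r_m.\tag{8}$$
The implicit function theorem gives $\varphi_m$, with
$$\varphi_m'=\frac{\mathbf w^T\nabla f_m}{\mathbf e^T\nabla f_m}\in[-1,1].$$
The curve stays inside the ball, and so continues, throughout the range
$$|z|\le\frac{r_m}{8L}=\frac{s_m}{2K}.\tag{9}$$

For $z,z'$ in this range, put $\mathbf h=\mathbf y_m(z')-\mathbf y_m(z)$. Then $(z'-z)^2\le\|\mathbf h\|^2\le2(z'-z)^2$. The two points have equal cost, so
$$\tfrac\sigma2\|\mathbf h\|^2\le-\nabla f_m(\mathbf y_m(z))^T\mathbf h\le\tfrac L2\|\mathbf h\|^2.$$
Dividing by $\mathbf e^T\nabla f_m(\mathbf y_m(z))$ gives
$$\frac{\sigma}{3r_m}(z'-z)^2\le\varphi_m(z')-\varphi_m(z)-\varphi_m'(z)(z'-z)\le\frac{2L}{r_m}(z'-z)^2.$$
Adding the same inequalities with $z,z'$ exchanged proves (3) on the range (9). Extend $\varphi_m$ to a continuously differentiable function on $\mathbb R$ with second derivative $1/s_m$ outside this range. Lemma 3 then applies to an uninterrupted run of Push.

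*The states stay in the range (9).* At any state in that range, the current directions satisfy
$$\pi_i-\pi_j=\frac{(\boldsymbol\nu_i-\boldsymbol\nu_j)^T(\mathbf w-\pi_j\mathbf e)}{\boldsymbol\nu_i^T\mathbf e}.$$
By (8), the denominator is at least $2/5$, so $|\pi_i-\pi_j|\le4\|\boldsymbol\nu_i-\boldsymbol\nu_j\|$. If no edge of the path is ripe, each of its edges therefore satisfies
$$|\pi_i-\pi_j|\le4\sqrt\gamma\le1,\qquad\min\{s_i,s_j\}(\pi_i-\pi_j)^2\le43\gamma V^*/\sigma.\tag{10}$$

In that case all prices are within $4D\sqrt\gamma$ of one another, both now and initially. Their changes since the start are thus within $8D\sqrt\gamma$ of one another. Because $\sum_mz_m=0$, some change is nonnegative and some is nonpositive. Every change is therefore at most $8D\sqrt\gamma$ in absolute value, and (3) gives $|z_m|\le8D\sqrt\gamma\,s_m$.

By (4) and (10), after the next reflection we still have
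$$|z_m|\le16D\sqrt\gamma\,s_m\le s_m/(2K).$$
By induction, (9) holds up to the interruption. A reflection preserves $z_i+z_j$ and $\varphi_i+\varphi_j$, and hence $\mathbf y_i+\mathbf y_j$. It is therefore a trade to which both agents are indifferent.

*A ripe edge appears in time.* The initial valley has size at most $2\bar R/\sigma$. Its energy is at least $2V^*/(\sigma D^2)$, because initially $\pi_0-\pi_\ell\ge\|\boldsymbol\nu_0-\boldsymbol\nu_\ell\|$. By (5), an uninterrupted run contains a reflection of energy at least
$$2\Lambda^{-2D}V^*/(\sigma D^2)=50\gamma V^*/\sigma.$$
This violates (10), so an edge becomes ripe before that reflection is made.

By (10), every reflection actually made has weight at least $(2\min_mr_m/\sigma)^{1/4}$. By (2) and (5), their number is at most
$$\Lambda^{D-1}\sqrt D\,\kappa^{1/8}\,\bar R^{1/2}(R_*V^*)^{-1/4}.$$
Adding the RCD step gives (7). □

## 4. Convergence Rate Analysis

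### 4.1. Convergence Rate: Lower Bounds

All hard instances are *isotropic*:
$$f_m(\mathbf x)=\tfrac12\|\mathbf x+\mathbf c_m\|^2,\qquad\mathbf X^0=0.$$
They satisfy Assumption 1 with $\sigma=1$ and any $L\ge1$. Here $\mathbf g_m=\mathbf x_m+\mathbf c_m$, the cost of agent $m$ is $r_m^2/2$, and feasibility means $\sum_m\mathbf g_m=\mathbf S:=\sum_m\mathbf c_m$. Put
$$\rho=\sum_mr_m-\|\mathbf S\|\ge0,$$
and let $r_{\min}$ and $r_{\max}$ be the extreme gradient norms.

**Lemma 5.** *For an isotropic instance,*
$$u\ge\tfrac12r_{\min}\min\{r_{\min},\rho/M\},\qquad\tfrac12r_{\max}\min\{r_{\max},\rho\}\le v^\dagger\le r_{\max}\rho.$$

*Proof.* Let $0\le\tau_m\le r_m$ and $\sum_m\tau_m\le\rho$. Then $\mathbf S$ is a sum of parallel vectors of lengths at most $r_m-\tau_m$. The corresponding allocation lowers cost $m$ by at least $r_m\tau_m/2$.

Taking all $\tau_m=\min\{r_{\min},\rho/M\}$ gives the bound on $u$. Shortening only the longest gradient gives the lower bound on $v^\dagger$. Conversely, by the triangle inequality, a Pareto improvement shortens the gradients by at most $\rho$ in total. This gives the upper bound. □

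If the network is incomplete, label two nonadjacent agents $1$ and $M$. Call a sequence $\mathbf X^0,\dots,\mathbf X^n$ in $\mathscr C$ *admissible* if $\mathbf X^t\preceq\mathbf X^0$ for all $t$ and no step changes both $\mathbf x_1$ and $\mathbf x_M$.

Every selfish method on that network generates an admissible sequence. Admissibility allows much more: $M-1$ agents may trade at once, and agents may give back earlier gains.

**Theorem 1.** *Let $k\ge2$, $M\ge3$, and $n\ge1$. For each of the following statements there is an isotropic instance, with nonzero initial gradients, for which it holds.*

*(a) Every admissible sequence satisfies $u(\mathbf X^n)\ge\Delta/(320M^3n^4)$.*

*(b) Every sequence of RCD steps on pairs other than $\{1,M\}$, with any step parameter $L\ge1$, satisfies $u(\mathbf X^n)\ge\Delta/(320M^3n^2)$.*

*(c) Every admissible sequence satisfies $v^\dagger(\mathbf X^n)\ge\Delta/40$.*

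*Proof.* Put $N=M-2$. For $0<\theta\le1/2$ and $0<\beta\le1/4$, take
$$\mathbf c_1=(1,\theta,0,\dots),\qquad\mathbf c_M=(1,-\theta,0,\dots),\qquad\mathbf c_m=(\beta,0,\dots)\quad(1<m<M).$$
Then $\Delta\le1$. Write a vector as $\mathbf g=(g',\mathbf g'')$, where $g'$ is its first coordinate. Along an admissible sequence, define at time $t$
$$P_t=\|\mathbf g_1''-\mathbf c_1''\|+\|\mathbf g_M''-\mathbf c_M''\|,\qquad\mathbf h_t=\sum_{1<m<M}\mathbf g_m,\qquad W_t=\sum_{1<m<M}(\beta-g_m').$$
Every term of $W_t$ is nonnegative.

For $m\in\{1,M\}$, the inequality $\|\mathbf g_m\|\le\|\mathbf c_m\|$ implies $\mathbf c_m^T(\mathbf g_m-\mathbf c_m)\le0$. Hence $g_m'-1\le\theta\|\mathbf g_m''-\mathbf c_m''\|$. Feasibility now gives
$$W_t=(g_1'-1)+(g_M'-1)\le\theta P_t.\tag{11}$$
Since $\|\mathbf h_t\|\le N\beta$ and $h_t'=N\beta-W_t$, we have
$$\|\mathbf h_t''\|^2\le2N\beta W_t\le2N\beta\theta P_t.\tag{12}$$
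At most one of the agents $1,M$ moves in a step, and the intermediaries absorb its change. Thus
$$P_{t+1}-P_t\le\|\mathbf h_t''\|+\|\mathbf h_{t+1}''\|.\tag{13}$$
Combining (12) and (13) gives $\sqrt{P_{t+1}}-\sqrt{P_t}\le\sqrt{2N\beta\theta}$, so
$$P_n\le2N\beta\theta n^2.\tag{14}$$

RCD obeys a stronger bound. By (1), its step produces
$$\mathbf g_i^+=\Big(1-\frac1L\Big)\mathbf g_i+\frac{1-\lambda}L(\mathbf g_i+\mathbf g_j),\qquad\mathbf g_j^+=\Big(1-\frac1L\Big)\mathbf g_j+\frac{\lambda}L(\mathbf g_i+\mathbf g_j).\tag{15}$$
All gradients therefore stay in the convex cone $\{\|\mathbf g''\|\le\theta g'\}$. Hence $\|\mathbf h_t''\|\le N\beta\theta$, and (13) gives
$$P_n\le2N\beta\theta n.\tag{16}$$

Choose $\beta=1/(4Nn^2)$ for (a) and (c), and $\beta=1/(4Nn)$ for (b). In each case $P_n\le\theta/2$. At time $n$, agents $1$ and $M$ therefore have $\|\mathbf g_m''\|\ge\theta/2$ and $r_m\le\sqrt5/2$. Since $\mathbf S$ lies on the positive first axis,
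$$\rho=\sum_m(r_m-g_m')\ge\sum_{m\in\{1,M\}}\frac{\|\mathbf g_m''\|^2}{2r_m}\ge\frac{\theta^2}5.$$

For (a) and (b), take $\theta=\sqrt\beta$. Then (11) gives $W_n\le\beta/2$, so every intermediary has $r_m\ge\beta/2$. The same holds for agents $1$ and $M$, since $\theta\ge\beta$. Lemma 5 yields $u(\mathbf X^n)\ge\beta^2/(20M)$, which proves both statements.

For (c), take $\theta=1/2$. By (11), $g_1'+g_M'\ge2$, so $r_{\max}\ge1$. Lemma 5 yields $v^\dagger(\mathbf X^n)\ge1/40$. □

*Remark 1.* These bounds hold on every sample path, so they cover randomized and adaptive choices of edges. A parallel round of disjoint selfish trades can be split into two admissible steps. Parallel trading therefore does not change the exponents.

Yu and Wang ask whether better sampling probabilities would improve their method. As regards worst-case speed, Theorem 1(b) limits this on incomplete networks. There is also a limit on complete ones.

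**Corollary 1.** *Let $k\ge2$ and $M\ge3$. Fix sampling probabilities on the complete network, and let $p=\min p_{ij}\le2/(M(M-1))$. For every $n\ge1$, there is an isotropic instance on which RCD satisfies*
$$\mathbb E\,v^\dagger(\mathbf X^n)\ge(1-p)^n\Delta/40.$$

*Proof.* Label the least likely pair $\{1,M\}$. With probability $(1-p)^n$ it is never drawn, and Theorem 1(c) applies. □

Thus every fixed sampling needs $\Omega(M^2)$ iterations to guarantee $\mathbb E\,v^\dagger\le\Delta/80$. Without selfishness, uniform sampling reduces the expected optimality gap of an isotropic instance by a constant factor in $O(M)$ iterations [3].

### 4.2. Convergence Rate: The RCD Algorithm

**Theorem 2.** *Under Assumptions 1 and 2, suppose RCD samples every edge with probability at least $p>0$. Then*
$$\mathbb E\,u(\mathbf X^n)\le\frac{256(\kappa MD)^4\,\Delta}{p^2n^2}.$$
*If the network is complete, then also*
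$$\mathbb E\,v^\dagger(\mathbf X^n)\le2M\Delta\Big(1-\frac p{8M\kappa^{3/2}}\Big)^n.$$

*Proof.* On a complete network, a pair attaining $V$ is drawn with probability at least $p$. By Lemmas 1 and 2, the expected decrease of $B$ is at least $pB/(8M\kappa^{3/2})$. The second bound follows from $B(\mathbf X^0)\le M\bar R$ and $v^\dagger\le\bar RB/L$.

For the first bound, consider a state with $u>0$. By Lemma 1, $B$ and all $R_m$ are positive. A pair attaining $V$ has directions at squared distance at least $V/\bar R$. Some edge $\{i,j\}$ on a shortest path between them, labeled so that $r_i\le r_j$, therefore has
$$\|\boldsymbol\nu_i-\boldsymbol\nu_j\|^2\ge V/(D^2\bar R).$$
Designate one such edge. At states with $u=0$, designate any edge.

Put $H=8\kappa^2MD^2\bar R$. By (2) and Lemmas 1 and 2, a step on the designated edge lowers both $R_i$ and $B$ by at least $R_iB/H$. The function $(a,b)\mapsto(ab)^{-1/2}$ is convex and decreasing. As long as $u$ stays positive, this step therefore raises $(R_iB)^{-1/2}$ by at least
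$$\frac{R_i+B}{2H\sqrt{R_iB}}\ge\frac1H.$$

The potential $\sum_m(R_mB)^{-1/2}$ starts at no less than $1/H$, and none of its terms ever decreases. By Lemma 1 it is at most $M/\sqrt{Lu}$. If designated edges are drawn $Z$ times in $n$ iterations, it follows that
$$u(\mathbf X^n)\le\frac{M^2H^2}{L(Z+1)^2}=\frac{128(\kappa MD)^4\Delta}{(Z+1)^2}.$$
The variable $Z$ stochastically dominates a binomial variable $Z'$ with parameters $n,p$. Finally,
$$\mathbb E\frac1{(Z'+1)^2}\le\mathbb E\frac2{(Z'+1)(Z'+2)}\le\frac2{p^2n^2}.\qquad\square$$

### 4.3. Convergence Rate: The Reflection Algorithm

The next theorem shows that the exponent in Theorem 1(a) is exact, with no logarithmic correction.

**Theorem 3.** *Under Assumptions 1 and 2, the reflection algorithm is a selfish method. After $n\ge1$ trades,*
$$u(\mathbf X^n)\le C\Delta/n^4,$$
*where $C=M^9(2\kappa D)^{O(D)}$ depends only on $M$, $\kappa$, and $D$.*

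*Proof.* Selfishness follows from Lemmas 2 and 4. Suppose $u(\mathbf X^n)=\varepsilon>0$, and consider an epoch completed by time $n$. Its reflections change neither $B$ nor any $R_m$, since these depend only on the costs.

Let $i$ be the agent with the smaller gradient norm $r_i$ just before the final RCD step. Ripeness, (2), and Lemmas 1 and 2 give two cases.

1. If $V^*\le r_i$, then $B$ falls by at least $\gamma V^*/(8\sqrt\kappa)$, and $B\le\kappa MV^*$.
2. If $r_i<V^*$, then $R_i$ falls by at least $\gamma R_i/(8\kappa)$, and $R_i\le\sqrt\kappa\,V^*$.

In either case some $Q\in\{B,R_1,\dots,R_M\}$ satisfies $Q\le\kappa MV^*$ and loses at least the fraction $\eta=\gamma/(8M\kappa^{3/2})$ of its value. None of these quantities increases. Hence the potential
$$\Psi=R_*^{-1/4}\Big(B^{-1/4}+\sum_mR_m^{-1/4}\Big),\qquad R_*=\min_mR_m,$$
rises by at least $\frac\eta4(\kappa MR_*V^*)^{-1/4}$, with $R_*$ taken at the start of the epoch. By (7), the length of the epoch is at most $C_1\bar R^{1/2}$ times the rise of $\Psi$, where
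$$C_1=4\Lambda^D(\kappa M)^{1/4}/\eta.$$

Up to time $n$, Lemma 1 gives $\Psi\le(M+1)(L\varepsilon)^{-1/4}$. This bounds the total length of the completed epochs. An unfinished epoch has $R_*V^*\ge L\varepsilon/(\kappa M)$, so by (7) its length is at most $C_1\bar R^{1/2}(L\varepsilon)^{-1/4}$. Altogether,
$$n\le C_1(M+2)\bar R^{1/2}(L\varepsilon)^{-1/4}=C_1(M+2)(2\Delta/\varepsilon)^{1/4}.$$
The theorem follows with $C=2C_1^4(M+2)^4$. □

## 5. An Example with Three Agents

The instances of Theorem 1 depend on $n$. For RCD, the rate $n^{-2}$ also occurs on one fixed instance.

Take $k=2$ and the path $1-2-3$, which is the central coordinator network of [1] with two outer agents. Use the isotropic instance
$$\mathbf c_1=(1,0),\qquad\mathbf c_2=(\beta_0,0),\qquad\mathbf c_3=\big(\cos\tfrac1{10},\ \sin\tfrac1{10}\big),\qquad0<\beta_0\le\tfrac1{100}.$$
Run RCD with $L=1$ and any positive probabilities with $p_{12}+p_{23}=1$.

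**Theorem 4.** *(a) If $\beta_0<1/500$, then $v^\dagger(\mathbf X^n)$ is bounded below by a positive constant, for all $n$ and all sample paths.*

*(b) There is a value of $\beta_0$, independent of the sampling probabilities, for which almost surely*
$$u(\mathbf X^n)=\Theta(n^{-2}),\qquad v^\dagger(\mathbf X^n)=\Theta(n^{-1}).$$

*Proof.* If $\mathbf g_i,\mathbf g_j$ form an acute angle, the minimizer in (1) is
$$\lambda=\mathbf g_j^T(\mathbf g_i+\mathbf g_j)/\|\mathbf g_i+\mathbf g_j\|^2.$$
By (15), the step projects both gradients orthogonally onto the line spanned by their sum. Repeating an edge therefore has no effect. The effective steps alternate between $\{2,3\}$ and $\{1,2\}$, and only their timing is random. By the law of large numbers, their number among $n$ iterations is almost surely $(2p_{12}p_{23}+o(1))n$.

After $t$ effective steps, let $\beta_t=\|\mathbf g_2\|$, let $\theta_t$ be the angle between $\mathbf g_1$ and $\mathbf g_3$, and put $q_t=\theta_t^2$. The vector $\mathbf g_2$ is parallel to one outer gradient, and agent 2 trades next with the other outer agent. Let $A_t$ be the gradient norm of that agent. Initially $\rho\le1-\cos\frac1{10}\le0.005$. This bounds the total decrease of the gradient norms, so both outer norms stay in $[0.99,1]$.

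The next step turns the partner's gradient through an angle $\psi_t$, where
$$\tan\psi_t=\frac{\beta_t\sin\theta_t}{A_t+\beta_t\cos\theta_t},\qquad\theta_{t+1}=\theta_t-\psi_t,\qquad\beta_{t+1}=\beta_t\cos\theta_{t+1}.$$
Inductively, $0<\theta_t\le0.1$, $0<\beta_t\le0.01$, and $0.98\le\psi_t/(\beta_t\theta_t)\le1.02$. Consequently,
$$1.9\le\frac{q_t-q_{t+1}}{\beta_tq_t}\le2.1,\qquad0.48\le\frac{\beta_t-\beta_{t+1}}{\beta_tq_t}\le0.5.\tag{17}$$
In particular, both $\beta_t-q_t/3$ and $q_t/5-\beta_t$ are nondecreasing in $t$.

The vector $\mathbf S$ is the sum of two vectors of lengths $A,A'\in[0.99,1.01]$ at angle $\theta_t$. Thus
$$\rho=\frac{2AA'(1-\cos\theta_t)}{A+A'+\|\mathbf S\|}=\Theta(q_t),$$
and Lemma 5 gives $v^\dagger=\Theta(q_t)$, with absolute constants. If $\beta_0<1/500$, then $q_t/5\ge q_0/5-\beta_0>0$ for all $t$. This proves (a).

For (b), consider the following subsets of $(0,1/100]$:
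$$U=\{\beta_0:\beta_t>q_t/3\text{ for some }t\},\qquad U'=\{\beta_0:\beta_t<q_t/5\text{ for some }t\}.$$
They are relatively open because each $(\beta_t,q_t)$ is continuous in $\beta_0$. Both are nonempty, as $t=0$ shows. They are disjoint because each defining inequality persists once it holds. An interval is connected, so some $\beta_0$ belongs to neither set.

For this value, $3\beta_t\le q_t\le5\beta_t$ for all $t$. By (17),
$$\beta_t^2\le\beta_t-\beta_{t+1}\le3\beta_t^2,\qquad\text{so}\qquad1\le\frac1{\beta_{t+1}}-\frac1{\beta_t}\le4.$$
Hence $\beta_t$, $q_t$, and $v^\dagger$ are all $\Theta(1/t)$. Lemma 5 and the bound $u\le\beta_t^2/2$ give $u=\Theta(1/t^2)$. □

These instances have bounded level sets and satisfy Assumptions 1–3 of [1]. Part (a) contradicts Theorems 2–4 there, each of which implies that $v^\dagger$ tends to zero in probability. Part (b) shows that the linear rate can fail even when $v^\dagger$ does tend to zero.

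One step that fails is in Lemma 4 of [1]. It infers that all gradients are parallel when every edge is stationary. That inference is invalid when the gradient of an intermediary vanishes.

## 6. Discussion and Concluding Remarks

For smooth, strongly convex costs and at least two resources, selfish pairwise exchange has a linear worst-case rate exactly on complete networks. On each fixed incomplete connected network, the worst-case gap $u$ has order $n^{-2}$ for RCD and $n^{-4}$ for the best selfish method.

The upper bounds on incomplete networks concern only $u$, which can be small merely because one agent is close to its own minimum. Theorem 1(c) shows that no uniform guarantee for $v^\dagger$ exists there.

The bounds match in $n$, but not in $M$, $\kappa$, or $D$, and the constant in Theorem 3 is at least exponential in the diameter. The reflection algorithm also uses a coordinator and exact indifference computations, and we count only its trades. It remains open whether a local rule can attain $n^{-4}$ with a constant polynomial in $M$ and $\kappa$.
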